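# Optimal Strategies from the Last Coupon

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Abernethy, Warmuth and Yellin that the value of the Gambler/Casino game with $n$ events is $1/n$ times the expected completion time of a coupon collector. The proof rests on one observation: for a fixed sequence of draws, a free coupon saves time only if it is of the type completed last. The values of the original and the modified game, and the uniqueness of the optimal bet, then follow from a single induction.

## 1 Introduction

This paper concerns the following two player game, which underlies the hedge setting of online learning.

**Gambler vs. Casino:**

1. Each day the Gambler spreads one dollar over $n$ events, according to a probability vector $\mathbf w$.
2. The Casino sees $\mathbf w$ and picks a loss vector $\boldsymbol\ell\in\{0,1\}^n$.
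3. The Gambler pays $\mathbf w\cdot\boldsymbol\ell$, and event $i$ records $\ell_i$ further losses.
4. An event is withdrawn once it has $k+1$ losses. Play ends when no event remains.

Exponential weights [LW94, FS97] give the Gambler a good strategy, but not a minimax one. Abernethy, Warmuth and Yellin [AWY08] solved the game exactly in terms of a random walk. They first solve a modified game in which only one event loses each day. They then show that simultaneous losses do not help the Casino, using a monotonicity property of the walk's "survival probabilities" and an exchange argument.

Later work extended the method for adversaries that pick one action per round. Abernethy and Warmuth [AW10] treat general budgets and costs, and Luo and Schapire [LS14] treat a fixed horizon. Gravin, Peres and Sivan [GPS16] explain the optimality of uniform random play in such games through balanced adversaries. We take the random walk from [AWY08]. Writing the bet as a difference of potentials is also an existing idea [AWY08, AW10, LS14].

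Our contribution is the treatment of simultaneous losses. We compare path lengths *before* taking expectations. At that stage at most one of the $n$ differences that make up the bet is nonzero, so a general loss vector is as easy to handle as a unit vector. No result of the papers above is assumed.

Section 2 defines the games and Section 3 proves the one lemma needed. Section 4 deduces the theorem and describes optimal play. Section 5 compares the proof with earlier ones, and Section 6 concludes.

## 2 The Value of the Game

We keep the notation of [AWY08]. A state lists the losses recorded so far.

| Notation | Meaning |
|---|---|
| $\mathcal S=\{0,\dots,k+1\}^n$ | state space |
| $\mathbf d=(k+1,\dots,k+1)$ | dead state |
| $\mathbf e_i$ | $i$th unit vector |
| $\mathbf s\dotplus\mathbf x=(\min(s_i+x_i,\,k+1))_{i}$ | capped addition |

Event $i$ is *live* at $\mathbf s$ if $s_i\le k$, and *dead* otherwise. A *legal bet* is a probability vector supported on the live events. A *legal loss* is a nonzero vector in $\{0,1\}^n$ supported on the live events.

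**Definition 1** *Let $V(\mathbf d)=0$, and for $\mathbf s\ne\mathbf d$ let*
$$V(\mathbf s)=\min_{\text{legal }\mathbf w}\ \max_{\text{legal }\boldsymbol\ell}\ \big(\mathbf w\cdot\boldsymbol\ell+V(\mathbf s+\boldsymbol\ell)\big).$$

### 2.1 The Modified Game

In the modified game the Casino may play only unit vectors.

**Definition 2** *Let $\widehat V(\mathbf d)=0$, and for $\mathbf s\ne\mathbf d$ let*
$$\widehat V(\mathbf s)=\min_{\text{legal }\mathbf w}\ \max_{\text{live }i}\ \big(w_i+\widehat V(\mathbf s+\mathbf e_i)\big).$$

## 3 A Casino that Draws Coupons

### 3.1 Path Lengths

Draw $I_1,I_2,\dots$ independently and uniformly from $\{1,\dots,n\}$, and put $S_t=\mathbf e_{I_1}+\dots+\mathbf e_{I_t}$. The walk started at $\mathbf s$ is at $\mathbf s\dotplus S_t$ at time $t$. We use the same draws for every starting state.

**Definition 3** *The path length is $T(\mathbf s)=\min\{t\ge0:\mathbf s\dotplus S_t=\mathbf d\}$, and its mean is $\tau(\mathbf s)=\mathbb E\,T(\mathbf s)$.*

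Thus $T(\mathbf 0)$ is the time needed to collect $k+1$ full sets of $n$ coupons.

Let $t_i(s_i)$ be the time at which $i$ is drawn for the $(k+1-s_i)$th time, with $t_i(k+1)=0$. The walk ends when its last event dies, so
$$T(\mathbf s)=\max_i\ t_i(s_i).\tag{1}$$
Hence $T$ is nonincreasing in each coordinate of $\mathbf s$. Also $\tau$ is finite, since $\mathbb E\,t_i(s_i)=n(k+1-s_i)$. We discard the null event on which some $t_i$ is infinite.

### 3.2 Head Starts

For $\mathbf s\neq\mathbf d$, we measure the time saved by a head start of one loss on event $i$:
$$p_i(\mathbf s):=\frac{\tau(\mathbf s)-\tau(\mathbf s\dotplus\mathbf e_i)}{n}.\tag{2}$$

**Lemma 4** *For $\mathbf s\ne\mathbf d$, the vector $\mathbf p(\mathbf s)$ is a legal bet, and every legal loss $\boldsymbol\ell$ satisfies*
$$\mathbf p(\mathbf s)\cdot\boldsymbol\ell+\tfrac1n\tau(\mathbf s+\boldsymbol\ell)\ \le\ \tfrac1n\tau(\mathbf s),\tag{3}$$
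*with equality if $\boldsymbol\ell$ is a unit vector.*

**Proof:** The numbers $p_i(\mathbf s)$ are nonnegative and vanish on dead events. Conditioning on the first draw gives $\tau(\mathbf s)=1+\frac1n\sum_i\tau(\mathbf s\dotplus\mathbf e_i)$, which says that they sum to $1$.

Now fix the draws, and let $J$ attain the maximum in (1). Raising $s_i$ for $i\ne J$ leaves that maximum unchanged. Therefore
$$\sum_{i:\,\ell_i=1}\big(T(\mathbf s)-T(\mathbf s+\mathbf e_i)\big)\ \le\ T(\mathbf s)-T(\mathbf s+\boldsymbol\ell),\tag{4}$$
because at most one term on the left is nonzero, and each term is at most the right side by monotonicity of $T$. Taking expectations and dividing by $n$ gives (3). Equality for unit vectors is the definition (2). ■

## 4 The Optimal Strategy

We can now prove the main theorem of [AWY08] (their Theorem 12), together with uniqueness of the optimal bet. As in that paper, an informal account comes first. The formal proof does not depend on it.

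**Theorem 5** *For every state $\mathbf s$,*
$$V(\mathbf s)=\widehat V(\mathbf s)=\tfrac1n\tau(\mathbf s).$$
*For $\mathbf s\ne\mathbf d$, the unique optimal bet in both games is $\mathbf p(\mathbf s)$.*

**Proof:** (*English Version*) Regard $\tau/n$ as the Gambler's reserve. If he bets $\mathbf p$, each day's loss is covered by that day's drop in the reserve, and a unit loss uses up the drop exactly. Any other bet puts too much on some event, and the Casino makes that event lose. ■

**Proof:** (*Formal Version*) All three quantities vanish at $\mathbf d$. Let $\mathbf s\ne\mathbf d$ and use downward induction on $\sum_i s_i$. By the induction hypothesis, both games have the payoff
$$f(\mathbf w,\boldsymbol\ell)=\mathbf w\cdot\boldsymbol\ell+\tfrac1n\tau(\mathbf s+\boldsymbol\ell).$$
By Lemma 4, the Casino's maximum against $\mathbf p(\mathbf s)$ is exactly $\tau(\mathbf s)/n$ in either game. Any other legal bet $\mathbf w$ has $w_i>p_i(\mathbf s)$ for some live $i$. The reply $\mathbf e_i$, available in either game, then gives
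$$f(\mathbf w,\mathbf e_i)>f(\mathbf p(\mathbf s),\mathbf e_i)=\tfrac1n\tau(\mathbf s).\qquad■$$

This completes the proof of the theorem. We also recover the two descriptions of optimal play in [AWY08] (their Corollaries 9 and 13). The *survival probability* $\widehat p_i(\mathbf s)$ is the probability that the walk from $\mathbf s$ visits $\mathbf d-\mathbf e_i$, that is, that event $i$ dies last.

**Corollary 6** *For $\mathbf s\neq\mathbf d$, the optimal bet on event $i$ is $\widehat p_i(\mathbf s)$.*

**Proof:** We use the waiting time argument from Lemma 6 of [AWY08]. If $i$ is dead, then $p_i(\mathbf s)=\widehat p_i(\mathbf s)=0$. If $i$ is live, then $T(\mathbf s)-T(\mathbf s+\mathbf e_i)$ counts the times at which the walk from $\mathbf s+\mathbf e_i$ is at $\mathbf d$ and the walk from $\mathbf s$ is not. These are exactly the times at which the latter walk is at $\mathbf d-\mathbf e_i$. It gets there with probability $\widehat p_i(\mathbf s)$, and then stays until $i$ is drawn, which takes $n$ draws on average. So $n\,p_i(\mathbf s)=n\,\widehat p_i(\mathbf s)$. ■

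**Corollary 7** *For $\mathbf s\neq\mathbf d$, the Casino's best replies to the optimal bet are exactly the unit vectors of live events.*

**Proof:** We must show that (3) is strict when $\ell_i=\ell_j=1$ for some $i\ne j$. Both events are live, so with positive probability the walk from $\mathbf s$ reaches $\mathbf d-\mathbf e_i-\mathbf e_j$ and its next two draws are $i$ and then $j$. In that case the left side of (4) equals $1$ and the right side is at least $2$. Since (4) always holds, it is strict in expectation. ■

## 5 Comparison to Previous Proofs

The table lists the steps in the formal proof of Theorem 12 of [AWY08], with their numbering, and what takes the place of each in the proof of Theorem 5.

| Step in [AWY08] | Here |
|---|---|
| Survival probabilities form a distribution and equal differences of $\tau/n$ (Lemmas 4 and 6) | Replaced by conditioning on the first draw |
| The modified game is solved first (Theorem 8, Corollary 10) | One induction covers both games |
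| Survival probabilities strictly increase when another event loses (Lemma 11) | Not needed |
| A further induction rules out non-unit replies by splitting off a coordinate and applying Lemma 11 repeatedly (Theorem 12) | Replaced by inequality (4) |

The first saving is in the spirit of the potential arguments of [AW10, LS14], and the first-draw recurrence itself appears in Section 5.1 of [AWY08]. Those arguments equalize the Casino's unit replies. This determines $\widehat V$, but gives no upper bound on $V$.

Inequality (4) supplies that bound directly. It is a case of the familiar submodularity of a maximum, and writing a collection time as a maximum, as in (1), is standard (see [Hol86] for the Poissonized form). We know of no earlier proof of the theorem that uses these facts in place of the exchange argument.

## 6 Conclusion

Simultaneous losses do not help the Casino because the path length is a maximum, and only one event at a time can lower a maximum by itself.

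Inequality (4) does not depend on the law of the draws or on the thresholds being equal. Suppose event $i$ has its own threshold and a cost $c_i>0$, so that the Gambler pays $\sum_i c_iw_i\ell_i$ (compare the cost-sensitive setting of [AW10]). Draw $i$ with probability $\gamma/c_i$, where $\gamma=1/\sum_j c_j^{-1}$, and replace the factor $1/n$ in (2) by $\gamma/c_i$. The proofs of Lemma 4 and Theorem 5 then give the value $\gamma\,\tau(\mathbf s)$ for both games.

The argument does depend on the stopping rule having the form (1). It therefore does not settle the questions of [AWY08] about competing with subsets or permutations.
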